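# Characterizing the Interventional Distributions of Stationary Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary diffusion serves as a causal model when one drift reproduces an observational distribution and, after shifts, several interventional ones. We determine which families of distributions can be approximated in this way in dimension $d\ge3$. If some variable is never shifted, unit-noise diffusions that settle within time $T$ have exactly the same Wasserstein closure as cyclic structural causal models with additive Gaussian noise of variance $1/T$. If the shifts span all directions, equality fails, but the two classes agree up to a factor $1-1/d$ in $T$, and this factor is optimal. The equality yields a complete list of the model's testable implications. Without a bound on the settling time, stationary diffusions approximate every finite family of distributions and cannot be refuted by any test. Reversible diffusions whose noise is bounded below cannot even approximate a linear cause–effect pair.

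## 1 Introduction

A causal model makes claims about several distributions at once: that of an undisturbed system and those that arise when the system is perturbed. Before fitting such a model, one would like to know which families of distributions it can produce. The answer decides whether the model can be refuted and what it implies for experiments that have not been run.

Stationary diffusions were proposed as an alternative to structural causal models (SCMs) for systems with feedback (Varando and Hansen, 2020; Lorch et al., 2024). Under a shift intervention $\delta_k\in\mathbb R^d$, the data follow the stationary law of the stochastic differential equation (SDE)
$$dX_t=\big(b(X_t)+\delta_k\big)\,dt+dB_t .\tag{1}$$
A single density $p$ is represented by the Langevin drift $\frac12\nabla\log p$. Much less is known when several environments share one drift. Bleile et al. (2026) prove that their Stein-type kernel deviation from stationarity (SKDS) vanishes exactly for reversible diffusions with the target law. They note that several datasets need not admit a reversible solution, and that no theory describes the global solution of the joint problem.

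Existing theory starts from data that were generated by a diffusion. It treats identifiability (Dettling et al., 2023; Zweig et al., 2025; Salehkaleybar, 2026; Schwank and Drton, 2026a,b) and conditional independence within one distribution (Boege et al., 2024). The correspondences between SCMs and equilibria found by Mooij et al. (2013) and Bongers et al. (2018) concern dynamics that come to rest, which excludes Brownian noise.

Our main contribution is a characterization of the families that (1) can approximate. It involves one parameter, the time $T$ that the system needs to settle after an intervention. With the classes of Definition 2, we show that
$$\mathsf{SCM}_{(1-1/d)T}\ \subseteq\ \mathsf{SDE}_T\ \subseteq\ \mathsf{SCM}_T .$$
The right inclusion is an equality precisely when the shifts do not span $\mathbb R^d$, and the constant on the left cannot be improved.

The right inclusion is a short sufficiency argument, in the spirit of the response bounds of Dechant and Sasa (2020). The work lies in the converse. We construct an autonomous drift that measures the shift with no loss of statistical efficiency, stores the measurement in the fine structure of the state, and forgets it after time $T$. Related ideas have appeared elsewhere. Thin channels create nonlocal limits of diffusions in three dimensions (Camar-Eddine and Seppecher, 2002), SDEs can simulate machines (Liu, 2025), and hiding information at fine scales underlies the hardness theorem of Shah and Peters (2020).

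## 2 Background

We write $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$ for total variation, $\mathcal W_2$ for the Wasserstein-2 distance, and $\mathbb B_R$ for the open ball of radius $R$ about the origin. For a matrix, $|\cdot|$ is the Frobenius norm and $s_{\min}$ is the smallest singular value.

**Shift Interventions.** We fix distinct, known shifts $\delta_0=0,\delta_1,\dots,\delta_M$. A *family* is a tuple $\nu=(\nu_0,\dots,\nu_M)$ of laws on $\mathbb R^d$ with finite second moments. Families are compared by $\max_k\mathcal W_2(\nu_k,\nu_k')$.

A drift $b\in C^\infty(\mathbb R^d,\mathbb R^d)$ is *admissible* if, for each $k$, equation (1) does not explode and has a stationary law $\mu_k$. This law is then unique. The transition kernel is denoted by $P^k_t$. A constant invertible diffusion matrix $\sigma$ is covered by the substitution $x\mapsto\sigma^{-1}x$.

**Structural Causal Models.** A *Gaussian SCM of precision $T$* is a system
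$$X=f(X)+\delta_k+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,T^{-1}I_d),\tag{2}$$
in which $\mathrm{id}-f$ is a smooth diffeomorphism of $\mathbb R^d$. Cycles and self-loops are allowed.

**Comparison of Experiments.** A tuple $(\nu_k)$ is a *garbling* of $(p_k)$ if one Markov kernel $K$ satisfies $\nu_k=p_kK$ for all $k$ (Blackwell, 1953). We write $\varphi_k$ for the law $\mathcal N(\delta_k,T^{-1}I_d)$ and for its density.

**Reversibility.** Consider drift $b+\delta_k$ and a state-dependent covariance coefficient $a$. The diffusion is reversible with density $\mu_k$ when
$$2(b+\delta_k)=\operatorname{div}a+a\nabla\log\mu_k .\tag{3}$$
Under the regularity assumptions of Bleile et al. (2026, Theorem 7), this is equivalent to a vanishing SKDS in environment $k$.

## 3 Representable Families

An experimenter perturbs a system in equilibrium, waits for a time $T$, and treats the outcome as stationary. The following quantity measures the error in doing so.

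**Definition 1** (Settling error). For an admissible drift $b$, let
$$\eta_T(b)=\max_k\|\mu_0P^k_T-\mu_k\| .$$

**Definition 2** (Model classes). The class $\mathsf{SDE}_T$ consists of the families $\nu$ for which there are admissible drifts $b_n$, with stationary laws $\mu_k^n$, such that
$$\eta_T(b_n)\to0\qquad\text{and}\qquad\max_k\mathcal W_2(\mu^n_k,\nu_k)\to0.$$
The class $\mathsf{SCM}_T$ is the closure of the set of families generated by (2).

Both classes are closed. The diffusions we construct satisfy the stronger property $\sup_x\|P_T^k(x,\cdot)-\mu_k\|\to0$. Our theorems therefore also hold if settling is required from every initial state.

### 3.1 Description by Inequalities

The SCM class can be described without reference to structural equations. The equivalence of (ii) and (iii) below is the classical randomization criterion (Blackwell, 1953; Le Cam, 1964). All proofs are given in Appendix B.

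**Lemma 3** (Three descriptions). *Let $d\ge2$. For a family $\nu$, the following are equivalent.*

*(i) $\nu\in\mathsf{SCM}_T$.*

*(ii) $\nu$ is a garbling of $(\varphi_k)$.*

*(iii) For all bounded continuous functions $f_0,\dots,f_M$,*
$$\sum_k\int f_k\,d\nu_k\ \le\ \int\sup_x\sum_k\varphi_k(z)f_k(x)\,dz .\tag{4}$$

### 3.2 Properties

Every diffusion satisfies these constraints up to its settling error.

**Proposition 4** (Necessity). *For every admissible drift, $(\mu_0P_T^k)_k$ is a garbling of $(\varphi_k)$. Consequently $\mathsf{SDE}_T\subseteq\mathsf{SCM}_T$.*

For the converse, we let the process visit a sequence of small, nearly flat discs. Within a disc it moves freely in $d-1$ directions, so its exit point carries information about the shift. The exit point determines the next disc, and the identity of that disc records the most recent exits. Flat discs can be stacked, so arbitrarily many records fit near any prescribed location.

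**Proposition 5** (Sufficiency). *Let $d\ge3$. Let $\Pi_1,\dots,\Pi_q$ be orthogonal projections onto hyperplanes, and let $\bar\Pi$ be their average. Every family that is a garbling of $\big(\mathcal N(T\bar\Pi\delta_k,T\bar\Pi)\big)_k$ belongs to $\mathsf{SDE}_T$.*

A disc is blind to its normal direction. No other construction avoids this loss for concentrated targets, because measuring all $d$ directions at once requires volume. To state the result, put
$$\ell_k(t)=\exp\big(\delta_k\cdot B_t-t|\delta_k|^2/2\big).$$

**Proposition 6** (Volume obstruction). *Let $\delta_1,\dots,\delta_d$ be linearly independent, and let $H_t$ be the matrix with rows $\ell_k(t)\delta_k^\top$, $k=1,\dots,d$. If $\mathsf{SCM}_{T'}\subseteq\mathsf{SDE}_T$, then*
$$\mathbb E\int_0^Ts_{\min}(H_t)^2\,dt\ \le\ \sum_{k=1}^d\Big(e^{T|\delta_k|^2}-e^{T'|\delta_k|^2}\Big).\tag{5}$$

The three propositions combine into our main result.

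**Theorem 7** (Stationary diffusions and Gaussian SCMs). *Let $d\ge3$ and $T>0$.*

*(a) For all shifts, $\mathsf{SCM}_{(1-1/d)T}\subseteq\mathsf{SDE}_T\subseteq\mathsf{SCM}_T$.*

*(b) $\mathsf{SDE}_T=\mathsf{SCM}_T$ if and only if the shifts do not span $\mathbb R^d$.*

*(c) If $c>1-1/d$, then $\mathsf{SCM}_{cT}\not\subseteq\mathsf{SDE}_T$ for the shifts $se_1,\dots,se_d$ with $s>0$ sufficiently small.*

Proposition 4 also applies to diffusions with additional unobserved, unshifted coordinates. Hence latent variables do not enlarge the model when the shifts fail to span $\mathbb R^d$. When the shifts do span $\mathbb R^d$, part (b) in dimension $d+1$ shows that one latent variable closes the gap.

**Example 8** (One intervention). Let $M=1$, and let $\Phi$ be the standard normal distribution function. For two environments, garbling is equivalent to domination of power functions (Blackwell, 1953). Theorem 7(b) and the Neyman–Pearson lemma thus show that $(\nu_0,\nu_1)\in\mathsf{SDE}_T$ if and only if
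$$\nu_1(A)\le\Phi\big(\Phi^{-1}(\nu_0(A))+|\delta_1|\sqrt T\big)\qquad\text{for all Borel sets }A .$$
This is the Gaussian trade-off curve of Dong et al. (2022). For $\nu_0=\mathcal N(0,\Sigma)$ and $\nu_1=\mathcal N(m,\Sigma)$, it reads $m^\top\Sigma^{-1}m\le T|\delta_1|^2$. The model bounds the size of the effect but leaves its direction free. The mean may even move against the shift.

## 4 Learning Stationary Diffusions

Throughout this section, $d\ge3$.

### 4.1 Fitting Several Datasets

As the permitted settling time grows, the constraints disappear exponentially fast.

**Corollary 9** (Universality). *Let $\Delta=\min_{k\ne l}|\delta_k-\delta_l|$. For every family $\nu$ there is $\nu'\in\mathsf{SDE}_T$ with*
$$\max_k\mathcal W_2^2(\nu_k,\nu'_k)\ \le\ M\,e^{-(1-1/d)T\Delta^2/8}\,\max_{k,l}\mathcal W_2^2(\nu_k,\nu_l).$$
*In particular, the stationary families of admissible drifts are dense among all families.*

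Theorem 7 also describes what the model says about an unseen intervention $\delta_M$. If the shifts do not span $\mathbb R^d$, the possible values of $\nu_M$ given $\nu_0,\dots,\nu_{M-1}$ are exactly the solutions of (4).

Suppose in addition that $\delta_M$ is orthogonal to the other shifts, as when it targets a new variable. If the training distributions are compatible with the model, then so is the outcome $\nu_M=\nu_0$. To see this, replace the component of the Gaussian along $\delta_M$ by independent centered noise before applying the kernel. Any prediction that a new target has an effect must therefore rest on further assumptions, such as sparsity or a parametric form.

### 4.2 Testability

Suppose that we observe $N$ independent draws from each environment. Let $\mathcal H(T,\eta)$ be the hypothesis that they come from the stationary laws of an admissible drift with $\eta_T(b)\le\eta$. Closeness in $\mathcal W_2$ does not by itself limit the power of a test, but a randomized version of our construction does.

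**Theorem 10** (Complete testable implications). *Fix $\alpha\in(0,1)$, and let $\nu$ be a family with Lebesgue densities.*

*(a) If $\nu$ violates (4), then for all small $\eta$ there are level-$\alpha$ tests of $\mathcal H(T,\eta)$ whose power at $\nu$ tends to one as $N\to\infty$.*

*(b) Suppose that $\nu$ satisfies all inequalities (4) and that the shifts do not span $\mathbb R^d$. Then, for all $\eta>0$ and $N$, every level-$\alpha$ test of $\mathcal H(T,\eta)$ has power at most $\alpha$ at $\nu$.*

*(c) For arbitrary distinct shifts, every test that has level $\alpha$ for all admissible drifts has power at most $\alpha$ at $\nu$.*

The inequalities (4) thus play the role that the inequality of Pearl (1995) plays for instrumental variables. Part (c) parallels the untestability of instrument validity for continuous treatments (Gunsilius, 2021).

### 4.3 Comparison with Reversible Diffusions

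A diffusion whose SKDS vanishes in all environments satisfies (3) for every $k$. Such diffusions remain restricted even with state-dependent noise and unlimited settling time.

**Proposition 11** (Reversible limits). *Fix $c>0$. Let $\nu$ be a weak limit of families of positive $C^1$ densities, each satisfying (3) for all $k$ with some $C^1$ coefficients $b$ and $a\succeq cI_d$. Then $\nu_k=e^{h_k}\nu_0$, where $h_k$ is $2|\delta_k|/c$-Lipschitz and*
$$\delta_l\cdot\nabla h_k=\delta_k\cdot\nabla h_l\qquad\text{almost everywhere, for all }k,l.\tag{6}$$

Equation (6) is a form of Onsager reciprocity. For the linear SCM $f(x)=Wx$ we have $\nabla h_k=T(I-W)^\top\delta_k$. If variables $i$ and $j$ are each shifted in some single-variable intervention, (6) forces $W_{ij}=W_{ji}$. A one-way effect between two intervened variables therefore stays at positive distance from all these reversible models. By Theorem 7, non-reversible diffusions with unit noise approximate it arbitrarily well.

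## 5 Conclusion

Under shift interventions, stationary diffusions and cyclic Gaussian SCMs have the same expressive power, with settling time in the role of noise precision. The correspondence is exact when one direction is left unshifted, and it holds up to the optimal factor $1-1/d$ otherwise. Requiring reversibility destroys it.

The results concern closures of unrestricted model classes. The approximating drifts are smooth but intricate, and they do not preserve a causal graph. We have not treated $d=2$, scale interventions or hard interventions. For spanning shifts we obtain sharp bounds on $\mathsf{SDE}_T$ but no exact description.

# Supplementary Materials

## A ADDITIONAL BACKGROUND

We use the following standard facts.

**(F1) Measurable drifts.** An SDE with unit noise and locally bounded Borel drift has a pathwise unique, strong Markov solution up to explosion (Veretennikov, 1981). Suppose that the drift is bounded by $C$ up to a stopping time $\tau\le t$. Girsanov's theorem and the Cauchy–Schwarz inequality then give $\mathbb P(E)\le e^{C^2t/2}\,\mathbb P_{\rm BM}(E)^{1/2}$ for events $E$ determined by the path up to $\tau$.

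**(F2) Polar arcs.** For $d\ge3$, a finite union $\Gamma$ of smooth compact arcs has zero capacity, so Brownian motion started off $\Gamma$ never hits it (Mörters and Peres, 2010, Chapter 8). By compactness and translation invariance, the probability of coming within distance $\rho$ of $\Gamma$ in a fixed time tends to zero with $\rho$. The convergence is uniform over starting points in a compact set disjoint from $\Gamma$.

**(F3) Krylov's estimates** (Krylov, 1980, Chapter 2). Let $f\ge0$ be Borel. If $X$ has unit noise and bounded drift until its exit time $\tau$ from a ball, then $\mathbb E\int_0^\tau f(X_t)\,dt\le C\|f\|_{L^d}$, uniformly in the starting point. If $U_t=U_0+\int_0^tJ_s\,dB_s$ is an Itô integral in $\mathbb R^d$ with exit time $\tau_K$ from $\mathbb B_K$, then
$$\mathbb E\int_0^{T\wedge\tau_K}|\det J_t|^{2/(d+1)}f(t,U_t)\,dt\le C(d,K,T)\,\|f\|_{L^{d+1}} .\tag{7}$$

**(F4) Local limit theorem.** For i.i.d. real variables with a density and finite variance, the central limit theorem holds in total variation (Prokhorov, 1952). Hence their partial sums $S_m$ satisfy $\sup_{|u|\le K}\|\mathrm{Law}(S_m+u)-\mathrm{Law}(S_m)\|\to0$ for every $K$.

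## B PROOFS

### B.1 Proof of Lemma 3

We need an elementary approximate form of the purification theorem of Dvoretzky et al. (1951).

**Lemma 12.** *Let $p_0,\dots,p_M$ be densities on a Euclidean space, let $K$ be a kernel into a finite set, and let $\epsilon>0$. There is a map $g$ into that set, constant on each of finitely many disjoint closed boxes and on their complement, such that $\|g_\#p_k-p_kK\|\le\epsilon$ for all $k$. The boxes can be chosen inside any sufficiently large open cube, covering all but an arbitrarily small part of its volume.*

*Proof.* Subdivide the large cube so finely that each $p_k$ is close in $L^1$ to a function that is constant on the small cubes and zero elsewhere. Cut each small cube into slabs, one for each value $l$, with volume fractions equal to the averages of $K(\cdot,\{l\})$ over that cube. Put $g=l$ on slab $l$. The map $g$ and the kernel $K$ act identically on the step functions. Finally, shrink the slabs slightly. ∎

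*Proof of Lemma 3.* The set $\mathcal G$ of garblings of $(\varphi_k)$ is convex. To see that it is weakly closed, let $\varphi_kK_n\Rightarrow\nu_k$ for all $k$. The joint laws $\varphi_0(z)\,dz\,K_n(z,dx)$ are tight, and any limit point has the form $\varphi_0(z)\,dz\,K(z,dx)$. The ratio $\varphi_k/\varphi_0$ is continuous. It is uniformly integrable because the first marginal is fixed. Hence $\nu_k=\varphi_kK$.

Every model (2) is a garbling, so (i) implies (ii). The right side of (4) is the supremum of the left side over $\mathcal G$, as one sees by choosing a near-maximizer $x$ for each $z$ from a countable dense set. The Hahn–Banach theorem now gives the equivalence of (ii) and (iii).

Assume (ii). We approximate the kernel by a diffeomorphism; compare Brenier and Gangbo (2003). After composing $K$ with a quantizer, at small cost in $\mathcal W_2$, we may assume that it takes finitely many values $z_l$. Choose a large open cube $O$ containing them, such that the $\varphi_k$ have negligible second moment outside $O$. Apply Lemma 12 in $O$, with gaps whose mass is negligible even after multiplication by $\operatorname{diam}(O)^2$.

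Since $d\ge2$, a diffeomorphism supported in $O$ sends the centers of the boxes to distinct points arbitrarily close to their $g$-values. Precompose it with a diffeomorphism supported in $O$ that contracts each box sufficiently towards its center. The resulting map $G$ is close to $g$ in every $L^2(\varphi_k)$. With $f=\mathrm{id}-G^{-1}$, the solution of (2) is $G(\delta_k+\varepsilon)$. This proves (i). ∎

### B.2 Proof of Proposition 4

Let $X_0\sim\mu_0$ and $Y_t=B_t+\delta_kt$. Since $b$ is locally Lipschitz, the equation $X_t=X_0+\int_0^tb(X_s)\,ds+Y_t$ expresses $X_T$ as a measurable function of $X_0$ and $(Y_t)_{t\le T}$. This function does not depend on $k$.

Write
$$Y_t=\Big(B_t-\frac tTB_T\Big)+tZ,\qquad Z=Y_T/T\sim\varphi_k.$$
The pair formed by $X_0$ and the Brownian bridge is independent of $Z$, and its law does not depend on $k$. Integrating it out gives the required kernel. If $\nu\in\mathsf{SDE}_T$, these garblings converge weakly to $\nu$. Weak closedness of $\mathcal G$ and Lemma 3 give $\nu\in\mathsf{SCM}_T$. ∎

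### B.3 Proof of Proposition 5

We first show that one drift can imitate a process with jumps in all environments simultaneously. We then construct a suitable process with jumps.

**Lemma 13** (Sweeping). *Let $O$ be a bounded open set, and let $V$ be smooth near $\bar O$ with $\nabla V\ne0$ on $\bar O$. Fix $C,\kappa>0$. Consider unit-noise diffusions whose drifts $\beta_\lambda$ are each bounded on $O$ and satisfy*
$$\beta_\lambda\cdot\nabla V\le C\ \text{ on }O,\qquad \beta_\lambda\cdot\nabla V\le-\lambda\ \text{ on }O\cap\{V\le0\}.$$
*Let $\tau$ be the exit time from $O$. As $\lambda\to\infty$, we have $\mathbb E\tau\to0$ and $\mathbb P(V(X_\tau)\ge\kappa)\to0$, uniformly over starting points in $O\cap\{V\le0\}$.*

*Proof.* Choose $\theta>0$ with $\frac\theta2|\nabla V|^2\ge C+1+\frac12|\Delta V|$ on $\bar O$. Given $\epsilon>0$, choose $\psi\in C^2(\mathbb R)$ with $\psi'>0$, $\psi\ge-\epsilon$, and $\psi(v)=1-e^{-\theta v}$ for $v\ge0$. The generator satisfies
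$$\mathcal L\psi(V)=\psi'(V)\big(\beta_\lambda\cdot\nabla V+\tfrac12\Delta V\big)+\tfrac12\psi''(V)|\nabla V|^2 .$$
Where $V\ge0$, this is at most $-c$, with $c=\theta e^{-\theta\sup_O|V|}$. Where $V\le0$, the same bound holds for large $\lambda$. Dynkin's formula gives
$$c\,\mathbb E\tau+\psi(\kappa)\,\mathbb P(V(X_\tau)\ge\kappa)\le\epsilon.$$
Neither $c$ nor $\psi(\kappa)$ depends on $\epsilon$. ∎

A *reset process* is specified by the following data:

- a finite union $D$ of open convex sets with disjoint closures, where $\bar D\subset\mathbb B_R$ and $R\ge1$;
- a bounded Borel drift $b^\circ$ on $D$;
- a finite set $F\subset D$ and a Borel map $\mathsf r:\mathbb R^d\to F$.

In environment $k$, the process solves (1) with drift $b^\circ$ until it reaches a point $x\in\partial D$. It then jumps to $\mathsf r(x)$ and starts afresh. Since $F$ is finite, jumps do not accumulate. Let $Q_t^k$ be the transition kernel.

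**Lemma 14** (Imitating resets). *Let $d\ge3$, $h\in(0,T)$ and $\eta>0$, and let $\pi_0,\dots,\pi_M$ be probability measures. Assume the following in every environment $k$.*

*(R1) From each $y\in F$, the map $\mathsf r$ is almost surely constant near the first exit point.*

*(R2) From each $x\in D$, the exit time exceeds $h/2$ with probability at most $\eta$.*

*(R3) $\|Q^k_{T-h}(x,\cdot)-\pi_k\|\le\eta$ for all $x\in D$.*

*Then there is an admissible drift with $\sup_{x\in\mathbb R^d}\|P_T^k(x,\cdot)-\pi_k\|\le3\eta$ for all $k$. The fourth moments of its stationary laws are bounded in terms of $R$, $d$ and the shifts alone.*

By stationarity, this drift satisfies $\|\mu_k-\pi_k\|\le3\eta$ and $\sup_x\|P^k_T(x,\cdot)-\mu_k\|\le6\eta$.

*Proof.* Each parameter is chosen after all those preceding it, and so as to work in all of the finitely many environments. We suppress the index $k$.

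*Step 1: The base diffusion.* Extend $b^\circ$ by $-\lambda_0|x|^2x$ outside $D$, and call the resulting solution of (1) the *base diffusion*. For large $\lambda_0\ge1$, its generator maps $-|x|^{-2}$ to at most $-\lambda_0$ on $\{|x|\ge1\}$. The mean time to reach $\bar{\mathbb B}_R$ from outside is therefore at most $1/\lambda_0$. Using (R2), we can fix $\lambda_0$ such that, from any point, the base diffusion reaches $E=\bar{\mathbb B}_R\setminus D$ by time $h/2$ with probability at least $1-\eta$.

Choose $N_0\ge1$ such that the reset process, started in $F$, makes more than $N_0$ jumps by time $T$ with probability at most $\eta/10$. Let $\epsilon$ be small compared with $\eta/N_0$. The constants in $O(\epsilon)$ will depend only on $d$.

Choose $t_0<\min(h/4,T-h)$ so small that the following hold, where $\gamma_y=\mathcal N(y,t_0I_d)$.

- **(A)** Started within $\epsilon\sqrt{t_0}$ of $y\in F$, the base diffusion stays in $D$ until time $t_0$ with probability at least $1-\epsilon$. At every time in $[(1-2\epsilon)t_0,t_0]$, its law is within $O(\epsilon)$ of $\gamma_y$.
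- **(B)** For every $t\in[T-h,T]$ and every start in $F$, one of the first $N_0$ jumps falls in $[t-t_0,t]$ with probability at most $\eta/10$.

Property (A) follows from Girsanov's theorem and a comparison of Gaussians. Property (B) can be arranged because $\partial D$ is Lebesgue null, so the jump times have no atoms.

By (R1), choose $\beta>0$ such that, from any $y\in F$, the map $\mathsf r$ is constant on the $\beta$-ball about the exit point with probability at least $1-\epsilon$.

*Step 2: Traps.* The *traps* $A_i$ are those closed balls of radius $\alpha/4$, with centers $c_i\in\alpha\mathbb Z^d\cap\mathbb B_{R+1}$, that miss $\bar D$. For small $\alpha$, the following holds.

- **(C)** From any $x\in E$, with probability at least $1-\epsilon$, the base diffusion hits a trap by time $\epsilon t_0$, and the first trap hit has its center within $\beta$ of $x$.

By (F1), it suffices to show for Brownian motion, stopped on leaving a small fixed ball about $x$, that the failure probability tends to zero uniformly. This ball meets at most one component of $\bar D$. By convexity, it contains an open half-ball centered at $x$ that misses $\bar D$.

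For small $\kappa$, Brownian motion reaches depth $\kappa$ in this half-ball, within an arbitrarily short time and distance, with probability close to one. While it remains at depth at least $\kappa/2$ and well inside the ball, it hits a trap in each time interval of length $\alpha^2$ with conditional probability at least $c(d)>0$. Letting $\alpha\to0$ proves (C).

*Step 3: Pipes.* Since $d\ge3$, general position yields pairwise disjoint smooth embedded arcs $\Gamma_i\subset\mathbb B_{R+2}$ as follows. The arc $\Gamma_i$ avoids $F$ and every trap other than $A_i$. It has $c_i$ as an interior point. It ends with a straight segment at a point $p_i\in D$ within $\epsilon\sqrt{t_0}/2$ of $\mathsf r(c_i)$. Let $\Gamma=\bigcup_i\Gamma_i$.

Take disjoint tubular neighborhoods of the arcs in $\mathbb B_{R+2}$, each at positive distance from the other traps. Give them coordinates $(s,z)\in\mathbb R\times\mathbb R^{d-1}$ that are Euclidean near $p_i$ and in which $\Gamma_i=[0,l_i]\times\{0\}$. For small $\rho$, define the *pipe* and its *mouth* by
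$$W_i=\{|z|^2\le\rho^2s,\ s\le l_i\},\qquad \{s=l_i,\ |z|\le2\rho\sqrt{l_i}\}.$$
Modify the base drift to
$$\tilde b(x)=\begin{cases}b^\circ(x)+\lambda_2\,\partial_s,&x\in W_i,\\-\lambda_1(x-c_i),&x\in A_i\setminus W_i,\\ b^\circ(x),&\text{otherwise.}\end{cases}$$
Let $X$ be the modified diffusion and $\tilde P_t$ its kernel. It agrees with the base diffusion until it meets a trap or a pipe. We now choose a time $t_1$, and then $\rho$, $\lambda_1$ and $\lambda_2$, in this order.

*Leaving the mouth.* Start $X$ in the mouth, and let $e$ be the direction of the final segment. While $X$ remains near $p_i$,
$$X_t=X_0+Z_t+K_te,\qquad K_t=\lambda_2\int_0^t\mathbf 1_{W_i}(X_u)\,du ,$$
where $|Z_t-B_t|\le t\sup_D|b^\circ+\delta_k|$. At the last time $u\le t$ with $X_u\in W_i$, we have $Z_u\cdot e+K_u\le0$. Therefore $0\le K_t\le\sup_{u\le t}|Z_u|$.

For small $t_1\le\epsilon t_0/2$, with probability at least $1-\epsilon$, we have $\sup_{u\le t_1}|Z_u|\le t_1^{1/3}$, and the component of $Z_{t_1}$ orthogonal to $e$ has norm at least $2t_1^{2/3}$. We can thus fix $t_1$ such that, for all small $\rho$ and all $\lambda_1,\lambda_2$, with that probability
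$$|X_{t_1}-\mathsf r(c_i)|\le\epsilon\sqrt{t_0},\qquad\operatorname{dist}(X_{t_1},\Gamma)\ge t_1^{2/3}.\tag{8}$$
We also require $t_1^{2/3}\le\operatorname{dist}(F,\Gamma)$.

*Avoiding the pipes.* By (F1), (F2) and localization to a large ball, we can fix $\rho$ such that the following holds.

- **(D)** From any point of $\bar{\mathbb B}_R$ at distance at least $t_1^{2/3}$ from $\Gamma$, the base diffusion meets a pipe before time $2T$ with probability at most $\epsilon$.

*Reaching the mouth.* Apply Lemma 13, for small $\kappa$, to
$$V=|x-c_i|^2-(\alpha/4)^2,\qquad O=\{V<\kappa\}\setminus W_i.$$
The gradient does not vanish on $\bar O$, because $W_i$ contains a neighborhood of $c_i$. The drift on $O$ does not involve $\lambda_2$. For large $\lambda_1$, the process therefore passes quickly from $A_i$ to $W_i$ with high probability.

With $\lambda_1$ fixed, apply the lemma again to
$$V=|z|^2/\rho^2-s,\qquad O=\{V<\kappa,\ s<l_i\}.$$
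Here $\partial_sV=-1$, and an exit with $V<\kappa$ lies in the mouth. We can thus fix $\lambda_1$ and then $\lambda_2$ such that, from any point of $A_i\cup W_i$, the process reaches the mouth by time $\epsilon t_0/2$ with probability at least $1-\epsilon$.

Combine this with (8), (D) and (A) through the strong Markov property. The result is
$$\|\tilde P_t(x,\cdot)-\gamma_{\mathsf r(c_i)}\|=O(\epsilon)\qquad\text{for }x\in A_i\cup W_i,\quad t\in[(1-\epsilon)t_0,t_0].\tag{9}$$

*Step 4: Coupling.* Start the reset process at $y\in F$. Let $\sigma_0=0$, and let $\sigma_1<\sigma_2<\cdots$ be its jump times, with corresponding positions $y_j\in F$. Start $X$ at time $t_0$ with law $\gamma_y$. We couple the two processes inductively.

After time $\sigma_j$, the reset process follows a fresh base diffusion $X^{(j)}$ started at $y_j$, which we continue beyond its exit from $D$. Suppose that the conditional law of $X_{\sigma_j+t_0}$ is within $O(\epsilon)$ of $\gamma_{y_j}$. By (A), we can make $X_{\sigma_j+t_0}=X^{(j)}_{t_0}$ with probability $1-O(\epsilon)$. Afterwards we drive both by the same noise until $X$ meets a trap or a pipe.

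By (A), (C), (D) and the choice of $\beta$, the following hold outside an event of probability $O(\epsilon)$:

- $X^{(j)}$ stays in $D$ for time $t_0$ and meets no pipe for time $2T$;
- within time $\epsilon t_0$ of its exit from $D$, it hits a first trap $A_i$, and $\mathsf r(c_i)=y_{j+1}$.

If $\sigma_{j+1}>T$, we stop. Otherwise, (9) shows that, conditionally on the past at this hit, the law of $X_{\sigma_{j+1}+t_0}$ is within $O(\epsilon)$ of $\gamma_{y_{j+1}}$. The induction continues.

With probability $1-O(N_0\epsilon)$, the processes thus agree on $[\sigma_j+t_0,\sigma_{j+1})\cap[0,T]$ for all $j\le N_0$. By the Markov property, (R3) extends to all times $t\ge T-h$. Together with (B) and the choice of $N_0$, this gives
$$\|\gamma_y\tilde P_{t-t_0}-\pi\|\le\tfrac65\eta+O(N_0\epsilon)\qquad\text{for }y\in F,\quad t\in[T-h,T].\tag{10}$$

Now start $X$ anywhere. By Step 1 and (C), it meets a trap or a pipe at a time $\zeta\le h$ with probability at least $1-\eta-\epsilon$. Apply (9) at time $\zeta$, and then (10) with $t=T-\zeta$. For small $\epsilon$, we obtain
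$$\sup_x\|\tilde P_T(x,\cdot)-\pi\|\le\tfrac52\eta.$$

*Step 5: Smoothing.* Choose smooth drifts $b_m$ that equal $\tilde b$ outside $\mathbb B_{R+3}$ and satisfy $\|b_m-\tilde b\|_{L^{2d}}\to0$. Their generators map $(|x|-R-3)_+^4$ to at most $C-|x|^4$, where $C$ depends only on $R$, $d$ and the shifts. This proves admissibility and the moment bound.

The relative entropy of the path law of $\tilde b$ with respect to that of $b_m$ on $[0,T]$ is
$$\tfrac12\,\mathbb E_x\int_0^T|b_m-\tilde b|^2(X_t)\,dt.$$
By (F3), each passage from $\bar{\mathbb B}_{R+3}$ to $\partial\mathbb B_{R+4}$ contributes at most a constant times $\|b_m-\tilde b\|_{L^{2d}}^2$. The expected number of passages begun before time $T$ is bounded uniformly in $x$, because $\tilde b$ is bounded on $\mathbb B_{R+4}$. By Pinsker's inequality, $b_m$ has the required property for large $m$. ∎

*Proof of Proposition 5.* The class $\mathsf{SDE}_T$ is closed. We may therefore quantize the kernel, decrease $T$ slightly in the Gaussian laws, and apply Lemma 12 on the range of $\bar\Pi$. It suffices to treat
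$$\nu_k=\mathrm{Law}\,g(\Xi_k),\qquad\Xi_k\sim\mathcal N(T_1\bar\Pi\delta_k,T_1\bar\Pi),\qquad T_1<T,\tag{11}$$
where $g:\mathbb R^d\to\mathbb R^d$ takes finitely many values and is almost surely continuous at each $\Xi_k$. Fix $h=(T-T_1)/2$ and $R>1+\max|g|$. Let $n_j$ be a unit normal to the range of $\Pi_j$. We build reset processes indexed by a radius $r\to0$.

*Words and cells.* Let
$$n=\Big\lfloor\frac{(d-1)T_1}{qr^2}\Big\rfloor.$$
A *letter* is a vector in $\mathbb Z^d$ whose entries are at most $3r^{-2}$ in absolute value. A *word of type* $j\in\{1,\dots,q\}$ is a sequence of $nq+j-1$ letters. For a word $\omega$, let $S(\omega)$ be $r^3$ times the sum of its first $nq$ letters.

To each word of type $j$, assign the center and cell
$$y_\omega=g(S(\omega))+10jr\,e_1+u_\omega n_j,\qquad D_\omega=y_\omega+\{x:|\Pi_jx|<r,\ |n_j\cdot x|<w\},$$
where the numbers $u_\omega\in(0,r)$ are distinct. For small $r$ and sufficiently small $w\le r^3$, the cells have disjoint closures. Let $D$ be their union and $F$ the set of centers. On $D_\omega$, put
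$$b^\circ(x)=-\Lambda\,\big(n_j\cdot(x-y_\omega)\big)\,n_j .$$

For $x$ near $\bar D_\omega$, form a new word $\omega'$ by appending the letter $\lfloor r^{-3}(x-y_\omega)+\vartheta\mathbf 1\rfloor$, where $\vartheta\in[0,1]$ is chosen below. If $j=q$, also delete the first $q$ letters. Set $\mathsf r(x)=y_{\omega'}$. Away from the cells, let $\mathsf r$ be constant.

*Conditions (R1) and (R2).* In a cell of type $j$, the tangential motion is $\Pi_j(B_t+\delta_kt)$, whatever the values of $w$ and $\Lambda$. The mean exit time from any point is thus $O(r^2)$, so (R2) holds with $\eta=o(1)$.

The normal motion is an Ornstein–Uhlenbeck process. Choose $\Lambda$ so large that, from the center, the exit occurs through a flat face with probability at most $r^3$. Relative to the center, there are only $q(M+1)$ exit laws, and each coordinate of each law has countably many atoms. Hence (R1) holds for all but countably many $\vartheta$. Fix such a value.

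*Rounds.* A *round* is the passage through $q$ consecutive cells, beginning at a center of type 1. Measured relative to the centers, rounds are i.i.d. and independent of the initial word. Among the first $O(r^{-2})$ rounds, a flat-face exit occurs with probability $O(r)$. In limit calculations we may therefore replace each exit by that of the tangential motion from its ball of radius $r$.

By scaling and Girsanov's theorem, this exit time has mean $(1+o(1))\,r^2/(d-1)$ and variance $O(r^4)$. The exit point is asymptotically uniform on the sphere. By optional stopping, its mean is $\Pi_j\delta_k$ times the mean exit time. The duration $\tau$ and total tangential displacement $\xi$ of a round hence satisfy
$$n\,\mathbb E\tau\to T_1,\quad n\operatorname{Var}\tau\to0,\quad n\,\mathbb E\xi\to T_1\bar\Pi\delta_k,\quad n\operatorname{Cov}\xi\to T_1\bar\Pi,\quad|\xi|\le qr.\tag{12}$$
Moreover, $\tau/r^2$ converges in total variation to a sum of $q$ independent Brownian exit times from the unit ball of $\mathbb R^{d-1}$. This limit has a density and finite variance.

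*Condition (R3).* From any $x\in D$, the first round begins at a time $\zeta_x$ with $\mathbb E\zeta_x=O(r^2)$. Let $\Theta_m$ be the total duration of the next $m$ rounds, which is independent of $\zeta_x$. By Markov's inequality and (F4), the law of $\zeta_x+\Theta_m$ is arbitrarily close to that of $\Theta_m$, uniformly in $x$, if we first take $m$ large and then $r$ small.

Two copies with arbitrary starting points can therefore be coupled, with probability arbitrarily close to one, to begin a round at the same time, of order $r^2$. Let them use identical rounds from then on. After $n$ further rounds their words coincide, and so do the processes. By (12), this happens at time $T_1+o_P(1)$, and $T_1<T-h$.

Thus (R3) holds with $\eta=o(1)$ and $\pi_k=Q^k_{T-h}(y_*,\cdot)$, where $y_*$ is the center of a fixed word of type 1. None of the estimates for (R1)–(R3) depends on where the centers are placed.

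*The limit.* Let $\omega$ be the word at time $T-h$. Up to a rounding error $O(nr^3)=o(1)$, the vector $S(\omega)$ is the sum of $\xi$ over the last $n$ completed rounds. The number of completed rounds is $m_r+o_P(n)$, where $m_r$ is deterministic and $m_r/n\to(T-h)/T_1>1$.

By (12) and Kolmogorov's maximal inequality, $S(\omega)$ differs by $o_P(1)$ from the sum over the rounds $m_r-n+1,\dots,m_r$. The central limit theorem now gives $S(\omega)\Rightarrow\Xi_k$. The process is within $O(r)$ of $g(S(\omega))$, so $\pi_k\Rightarrow\nu_k$.

Lemma 14 provides admissible drifts whose settling errors tend to zero and whose stationary laws converge weakly to $\nu_k$. Their fourth moments are uniformly bounded, so the convergence also holds in $\mathcal W_2$. ∎

### B.4 Proof of Proposition 6

In this subsection, $X$ is the stationary solution in environment $0$. For $g\in C_c^\infty(\mathbb R^d,\mathbb R^d)$, the function $u(t,x)=P^0_{T-t}g(x)$ is bounded, and it is smooth for $0<t<T$ by interior parabolic regularity. The martingale $U_t=u(t,X_t)$ satisfies
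$$U_T=g(X_T),\qquad dU_t=J_t\,dB_t,\qquad J_t=\nabla_xu(t,X_t).$$
The next lemma shows that $J_t$ is nearly singular when $\mu_0$ is concentrated.

**Lemma 15.** *For all $L,\theta>0$ there is $v=v(d,T,L,\theta)>0$ with the following property. If $b$ is admissible, $\mu_0(|x|>v)\le v$, and $\mathbb E|g(X_T)|^2\le L$, then*
$$\mathbb E\int_0^T\mathbf 1\{s_{\min}(J_t)\ge\theta\}\,dt\le\theta .$$

*Proof.* Let $K>0$. The Itô isometry and Doob's inequality give
$$\mathbb E\int_0^T\mathbf 1\{|J_t|>K\}\,dt\le\frac L{K^2},\qquad\mathbb P\Big(\sup_{t\le T}|U_t|\ge K\Big)\le\frac L{K^2}.$$
By stationarity, the expected time spent in $\{|x|>v\}$ is at most $Tv$. Consider the $\sigma$-compact set
$$G=\big\{(t,u(t,x)):\ 0<t<T,\ |x|\le v,\ |\nabla_xu(t,x)|\le K\big\}.$$
By the area formula, its Lebesgue measure is at most $TK^d\operatorname{vol}(\mathbb B_v)$. Apply (7) to $f=\mathbf 1_G$, and note that $s_{\min}(J_t)\ge\theta$ implies $|\det J_t|\ge\theta^d$. The quantity in the lemma is then at most
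$$Tv+\frac{(1+T)L}{K^2}+C'(d,K,T)\,\theta^{-2d/(d+1)}\,v^{d/(d+1)} .$$
Choose $K$ large and then $v$ small. ∎

*Proof of Proposition 6.* Put $\ell=(\ell_1(T),\dots,\ell_d(T))$, so that
$$\ell=\mathbf 1+\int_0^TH_t\,dB_t,\qquad \mathbb E|\ell|^2=\sum_{k=1}^de^{T|\delta_k|^2}.$$
Let $L=1+\mathbb E|\ell|^2$, fix $\theta>0$, and take $v$ from Lemma 15.

For $a>0$, the family $\nu_k=\mathcal N(a\delta_k,a^2I_d/T')$ is generated by a Gaussian SCM of precision $T'$, with $f(x)=(1-1/a)x$. Choose $a$ so small that $\nu_0(|x|\ge v)<v$. By assumption there are drifts $b_n$ as in Definition 2. For large $n$ they satisfy $\mu^n_0(|x|>v)\le v$.

Let $\rho_k^n$ be the law at time $T$ in environment $k$, started from $\mu_0^n$. Then $\rho_0^n=\mu_0^n$ and $\rho_k^n\Rightarrow\nu_k$. By the Cameron–Martin formula,
$$\frac{d\rho^n_k}{d\rho^n_0}(X_T)=\mathbb E[\ell_k(T)\mid X_T].$$
The $\chi^2$-divergence is jointly weakly lower semicontinuous, and $1+\chi^2(\nu_k\|\nu_0)=e^{T'|\delta_k|^2}$. Hence
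$$\limsup_n\ \mathbb E\big|\ell-\mathbb E[\ell\mid X_T]\big|^2\ \le\ \sum_{k=1}^d\Big(e^{T|\delta_k|^2}-e^{T'|\delta_k|^2}\Big).\tag{13}$$

Approximate $\mathbb E[\ell\mid X_T]$ in $L^2$ by $g(X_T)$, with $g\in C_c^\infty$ and $\mathbb E|g(X_T)|^2\le L$. Since $s_{\min}$ is 1-Lipschitz, the Itô isometry gives
$$\mathbb E|\ell-g(X_T)|^2\ \ge\ \mathbb E\int_0^T|H_t-J_t|^2\,dt\ \ge\ \mathbb E\int_0^T\big(s_{\min}(H_t)-\theta\big)_+^2\,\mathbf 1\{s_{\min}(J_t)<\theta\}\,dt .$$
By Lemma 15, the indicator removes a set of $dt\otimes\mathbb P$-measure at most $\theta$. The process $H$ is square-integrable, and its law does not depend on $b_n$, $g$ or $\theta$. As $\theta\to0$, the last expression therefore tends to $\mathbb E\int_0^Ts_{\min}(H_t)^2\,dt$, uniformly over these choices. Together with (13), this proves (5). ∎

### B.5 Proof of Theorem 7

(a) The right inclusion is Proposition 4. For the left one, apply Proposition 5 to the $d$ coordinate hyperplanes, for which $\bar\Pi=(1-1/d)I_d$. After division by $T'=(1-1/d)T$, the Gaussian laws in that proposition become $\mathcal N(\delta_k,I_d/T')$. Lemma 3 gives the claim.

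(b) Suppose that the shifts lie in the range of a hyperplane projection $\Pi$. Then $(\varphi_k)$ is a garbling of $(\mathcal N(T\delta_k,T\Pi))_k$: divide by $T$ and add independent noise in the normal direction. Proposition 5 with $q=1$ and Lemma 3 give equality. If instead the shifts span $\mathbb R^d$, select $d$ independent ones. The left side of (5) is then positive, which excludes $T'=T$.

(c) For $\delta_k=se_k$ we have $s_{\min}(H_t)=s\min_k\ell_k(t)$. Suppose that (5) holds with $T'=cT$ along a sequence $s\to0$. Dividing by $s^2$ and applying Fatou's lemma yields $T\le d(T-cT)$. Thus $c\le1-1/d$. ∎

### B.6 Proof of Corollary 9

Let $T'=(1-1/d)T$. Given $Z\sim\mathcal N(\delta_k,I_d/T')$, let $\hat k$ index the nearest shift, and draw a point from $\nu_{\hat k}$. The resulting family $\nu'$ is a garbling, so it belongs to $\mathsf{SDE}_T$. A union bound gives $\mathbb P(\hat k\ne k)\le Me^{-T'\Delta^2/8}$. The claim follows from the convexity of $\mathcal W_2^2$. ∎

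### B.7 Proof of Theorem 10

(a) Fix functions $f_k$ for which $\nu$ violates (4). Under $\mathcal H(T,\eta)$, Proposition 4 shows that the left side of (4) exceeds the right side by at most $2\eta\sum_k\|f_k\|_\infty$. For small $\eta$, this is less than the violation at $\nu$. Estimate the left side by sample means and apply Hoeffding's inequality.

(b) We prove the claim, for arbitrary shifts, whenever $\nu$ has densities and is a garbling of $(\mathcal N(T\Pi\delta_k,T\Pi))_k$ for a hyperplane projection $\Pi$. As in Section B.5, this covers the stated case.

For fixed $N$, power is continuous in total variation. By histogram approximation and Lemma 12, we may therefore assume that
$$\nu_k=\sum_l\mathbb P(g(\Xi_k)=l)\,\mathrm{Unif}(C_l).$$
Here the $C_l$ are finitely many cubes, $\Xi_k$ is as in (11), and $g$ is almost surely continuous at each $\Xi_k$.

Repeat the construction of Section B.3 with $q=1$, but draw the centers independently, with $y_\omega\sim\mathrm{Unif}(C_{g(S(\omega))})$. Their normal coordinates are almost surely distinct. For a sufficiently small deterministic $w$, the cells thus have disjoint closures with probability at least $1-r$.

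For each such configuration and all small $r$, Lemma 14 gives a drift in $\mathcal H(T,\eta)$ with $\|\mu_k-\pi_k\|=o(1)$, uniformly over configurations. The test hence rejects under $\bigotimes_k\pi_k^{\otimes N}$ with probability at most $\alpha+o(1)$.

A draw from $\pi_k$ equals $y_\omega$ plus an offset of norm at most $2r$. The joint law of the word and the offset does not depend on the centers. Since $S(\omega)\Rightarrow\Xi_k$ and these limits have no atoms, the $(M+1)N$ sampled words are distinct with probability tending to one.

Given distinct words and their offsets, the sampled points are independent and uniform on translates of the corresponding cubes by at most $2r$. Averaged over the centers, the law of the sample therefore converges in total variation to $\bigotimes_k\nu_k^{\otimes N}$. The power at $\nu$ is thus at most $\alpha$.

(c) Choose a hyperplane projection $\Pi$ such that the vectors $\Pi\delta_k$ are distinct. Decode $k$ from $\mathcal N(T\Pi\delta_k,T\Pi)$ by the nearest mean, and draw from $\nu_{\hat k}$. This family has densities, so the argument for (b) bounds the power at it by $\alpha$. It converges to $\nu$ in total variation as $T\to\infty$. ∎

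### B.8 Proof of Proposition 11

Let $\mu^n_k\Rightarrow\nu_k$, with covariance coefficients $a_n$, and put $h_k^n=\log(\mu_k^n/\mu_0^n)$. Subtracting (3) for environment $0$ from (3) for environment $k$ gives
$$\nabla h_k^n=2a_n^{-1}\delta_k.$$
Thus $h^n_k$ is $2|\delta_k|/c$-Lipschitz, and the symmetry of $a_n$ gives $\delta_l\cdot\nabla h^n_k=\delta_k\cdot\nabla h^n_l$.

By tightness, some fixed ball has mass at least $1/2$ under every $\mu_k^n$. Each $h_k^n$ therefore takes a value in $[-\log2,\log2]$ on that ball. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to functions $h_k$ with the same Lipschitz bounds.

Testing $\mu_k^n=e^{h_k^n}\mu_0^n$ against compactly supported continuous functions gives $\nu_k=e^{h_k}\nu_0$. The linear identities (6) pass to the limit in the sense of distributions, and hence hold almost everywhere. ∎
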